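**Universal systems for optimal control of Volterra integral equations: sharp conditions on the kernel, the horizon and the running cost**

Claude

*Autonomous unpublished manuscript*

Abstract. We consider Volterra integral equations whose controls have a fixed Lipschitz constant and take values in a convex body. A system is called universal at a given horizon if a suitable choice of continuous cost data reproduces exactly any integral cost functional of any other system. We prove that an n-dimensional system with kernel in a given Denjoy–Carleman class can be universal at all horizons in a nonempty set H if and only if the class is not quasianalytic and H is a union of n sets satisfying a density condition. For functionals that are Lipschitz in the $L^p$ norm, $1\le p<\infty$, we show that the best modulus of continuity of the running cost that a fixed system can guarantee is of order $(\log 1/r)^{-1/(p+1)}$.

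## 1. Introduction.

Dynamic programming for ordinary differential equations rests on the fact that the past acts on the future through a finite-dimensional state. This is no longer so for a controlled Volterra equation

$$x(t)=x_0(t)+\int_0^t f(t,s,x(s),u(s))\,ds,\qquad 0\le t\le T,\quad x(t)\in\mathbb R^n \qquad \text{--- (1.1)}$$

with a cost functional of horizon $\tau\in(0,T]$,

$$J(u)=F_0(x(\tau))+\int_0^\tau F(t,x(t),u(t))\,dt \qquad \text{--- (1.2)}$$

Belbas [B] therefore parametrized the Hamilton–Jacobi function by the entire history of the control. A recursion over histories can minimize any functional whatever. This leads us to ask whether the functionals (1.2) have any structure beyond causality, and how the answer depends on the system.

We use the Lipschitz controls of [B]. We fix $L>0$ and a compact convex set $\mathbf U\subset\mathbb R^m$ with nonempty interior. The set $\mathcal U_\tau$ of L-Lipschitz functions from $[0,\tau]$ into $\mathbf U$ is compact in the uniform metric.

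By a <u>system</u> we mean an equation (1.1) in which $x_0$ and f are continuous, f is Lipschitz in x on compact sets, and the solutions $x(t;u)$, $u\in\mathcal U_T$, exist on $[0,T]$ and stay in a compact set $X_{rel}$. Then $x(t;u)$ is jointly continuous and depends only on $u|_{[0,t]}$. The functions F and $F_0$ are always assumed continuous.

Causality imposes one restriction. We set

$$\operatorname{osc}(J,\delta):=\sup\{|J(u)-J(v)|:\ u,v\in\mathcal U_\tau,\ u=v\text{ on }[0,\tau-\delta]\},$$

$$\mathcal C_\tau:=\{J\in C(\mathcal U_\tau):\ \operatorname{osc}(J,\delta)=o(\delta)\text{ as }\delta\to0^+\} \qquad \text{--- (1.3)}$$

Every <u>integral cost</u>, i.e. every functional (1.2) with $F_0=0$, belongs to $\mathcal C_\tau$. Indeed, the integrands for u and v agree up to time $\tau-\delta$, and by equicontinuity they differ by a uniform $o(1)$ afterwards.

<u>Definition 1.1.</u> A system is <u>universal at</u> $\tau$ if every $J\in\mathcal C_\tau$ has the form (1.2) on all of $\mathcal U_\tau$, for some F and $F_0$. ///

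<u>Definition 1.2.</u> A set $E\subset(0,T]$, with closure $\overline E$, is <u>thin</u> if

$$\liminf_{\delta\to0^+}\ \delta^{-1}\,\big|[\tau-\delta,\tau]\setminus\overline E\big|>0\quad\text{for every }\tau\in E \qquad \text{--- (1.4)}$$

where the bars denote Lebesgue measure. ///

To measure smoothness, let $M=(M_k)$ be a logarithmically convex sequence with $1=M_0\le M_1$. The class $C\{M\}$ consists of the smooth functions that satisfy $|\partial^\alpha f|\le A^{|\alpha|+1}|\alpha|!\,M_{|\alpha|}$ on each compact set, with A depending on the set. The class is called <u>quasianalytic</u> if

$$\sum_{k\ge1}\frac{M_{k-1}}{k\,M_k}=\infty \qquad \text{--- (1.5)}$$

In that case, by the Denjoy–Carleman theorem [H, Theorem 1.3.8], a function of the class on an interval vanishes identically if its Taylor series vanishes at one point. The choice $M_k\equiv1$ gives the analytic functions. The Gevrey classes $M_k=(k!)^\gamma$, $\gamma>0$, are not quasianalytic.

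Sections 2 and 3 prove the following. *For a nonempty set $H\subset(0,T]$, there is an n-dimensional system with kernel in $C\{M\}$ that is universal at every $\tau\in H$ if and only if $C\{M\}$ is not quasianalytic and H is a union of n thin sets.* In particular, one scalar equation with a Gevrey kernel reproduces the integral costs of all Volterra systems at a given horizon, while no analytic system of any dimension does. Section 4 determines the optimal modulus of continuity of F when J is Lipschitz in $L^p$.

The closest earlier work concerns superpositions. Kolmogorov [K] represented every continuous function on a cube as a finite sum $\sum G_i\circ y_i$ with fixed inner functions $y_i$. Ostrand [O] extended this to finite-dimensional compact spaces, and Fridman [F] obtained Lipschitz inner functions on the cube. Continuously differentiable inner functions are impossible, by a theorem of Vitushkin and Henkin [VH]; see also Kaufman [Ka]. Polar and Poluektov [PP] interpreted Kolmogorov's formula as a composition of discrete Urysohn operators. For functionals on infinite-dimensional compact sets, such as $\mathcal U_\tau$, the published results known to us give approximation rather than equality [BC, CC, HHPT, KP]. Our results show that, when the finite sum becomes the time integral in (1.2), the obstruction moves from $C^1$ to quasianalyticity. The conditions on the horizon and the exponent $1/(p+1)$ come from causality.

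Superscripts denote components of the control, $\mathbf e$ is the first coordinate vector of $\mathbb R^m$, and $u_*$ is a fixed interior point of $\mathbf U$. Positive constants c, C may change from line to line.

## 2. Construction of universal Volterra systems.

In this section $C\{M\}$ is not quasianalytic. For a smooth function on a Euclidean space we set

$$\|g\|_{M,b}:=\sup_\alpha\frac{\|\partial^\alpha g\|_\infty}{b^{|\alpha|}|\alpha|!\,M_{|\alpha|}},\qquad \|g\|_M:=\|g\|_{M,1}.$$

Let $\mathcal B$ be the class of functions with $\|g\|_{M,b}<\infty$ for every $b>0$. It is closed under affine substitutions. It is also closed under products, since $M_jM_{k-j}\le M_k$.

The class $\mathcal B$ contains a compactly supported probability density. To see this, put $\mu_k=kM_k/M_{k-1}$. Since $\sum1/\mu_k<\infty$, there is a positive summable sequence $(a_k)_{k\ge0}$ with $a_k\mu_k\to\infty$. By [H, Theorem 1.3.5], applied to its decreasing rearrangement, there is a compactly supported smooth probability density $\chi$ with $|\chi^{(k)}|\le2^k/(a_0\cdots a_k)$. As $\mu_1\cdots\mu_k=k!M_k$, we have $\chi\in\mathcal B$.

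Rescaling and integrating $\chi$ gives $\Gamma\in\mathcal B$ equal to 0 on $(-\infty,-1]$ and to 1 on $[1,\infty)$. A product of two such steps gives $\zeta\in\mathcal B$ supported in $(0,1)$ and equal to 1 on $[\frac1{16},\frac{15}{16}]$.

The next lemma adapts Kolmogorov's scheme of shifted gaps and successive corrections [K] to a continuum of shifts. Coding by digits is also standard in that subject; cf. [SH].

<u>Lemma 2.1.</u> Let $0<t_0\le T$. There is a function $g(\theta,s,v)$ with $\|g\|_M<\infty$, vanishing unless $0<\theta<1$ and $0<s<t_0$, with the following property. Every $D\in C(\mathcal U_{t_0})$ can be written as

$$D(u)=\int_0^1G(\theta,y(\theta;u))\,d\theta,\qquad y(\theta;u):=\int_0^{t_0}g(\theta,s,u(s))\,ds \qquad \text{--- (2.1)}$$

where $G\in C(\mathbb R^2)$ vanishes for $\theta\notin(0,1)$ and $|G|\le2\|D\|_\infty$.

<u>Proof:</u> Enumerate, with $j\ge1$, all quadruples $(s_j,i_j,\alpha_j,\beta_j)$ in which $s_j\in(0,t_0)$ is rational, $1\le i_j\le m$, and $\alpha_j<\beta_j$ are rational. Set

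$$\ell_j(v):=\frac{v^{i_j}-\alpha_j}{\beta_j-\alpha_j},\qquad \eta_j:=2^{-j-5}.$$

Choose a probability density $\chi_j\in\mathcal B$ supported in $(0,t_0)$. We take its support so close to $s_j$ that $|\ell_j(u(s))-\ell_j(u(s_j))|\le\eta_j$ there, for every $u\in\mathcal U_{t_0}$. Define

$$g_j(\theta,s,v):=\zeta(\theta)\,\chi_j(s)\,\Gamma\Big(\frac{\ell_j(v)-\theta}{\eta_j}\Big),\qquad g:=\sum_j\varepsilon_jg_j,$$

where $\varepsilon_j>0$, $\varepsilon_j\|g_j\|_M\le2^{-j}$ and $\varepsilon_{j+1}\le\varepsilon_j/3$.

Consider the compact set

$$Z:=\{(\theta,u)\in[\tfrac1{16},\tfrac{15}{16}]\times\mathcal U_{t_0}:\ |\ell_j(u(s_j))-\theta|\ge2\eta_j\text{ for all }j\}.$$

For each u, the set of $\theta\in[0,1]$ with $(\theta,u)\notin Z$ has measure at most $\frac18+4\sum\eta_j=\frac14$. On Z we have $y(\theta;u)=\sum\varepsilon_jd_j$, where $d_j=1$ if $\ell_j(u(s_j))>\theta$ and $d_j=0$ otherwise. This sum determines all the digits $d_j$.

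For two distinct controls there is a j such that $\ell_j(u(s_j))$ is negative for one and exceeds 1 for the other. Hence $(\theta,u)\mapsto(\theta,y(\theta;u))$ is injective on Z, and it is a homeomorphism onto its image.

Define $G_1(\theta,y(\theta;u)):=D(u)$ on that image, and $G_1:=0$ for $\theta\notin(0,1)$. Extend $G_1$ by Tietze's theorem, keeping $|G_1|\le\|D\|_\infty$. The continuous functional $D(u)-\int_0^1G_1(\theta,y(\theta;u))\,d\theta$ is bounded by $\frac14\cdot2\|D\|_\infty=\frac12\|D\|_\infty$. We repeat the construction with this remainder, and so on. The sum $G=G_1+G_2+\cdots$ has the required properties. ///

We have:

<u>Theorem 2.1.</u> Suppose that $C\{M\}$ is not quasianalytic and H is a union of n thin sets. Then there is an n-dimensional system, with $x_0=0$ and a kernel $f\in C\{M\}$ independent of x, that is universal at every $\tau\in H$. One may always take $F_0=0$ and F independent of u.

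<u>Proof:</u> Using one component of the state for each thin set, we may assume that $n=1$ and that $H=E$ is thin and nonempty.

Write $O:=(0,T)\setminus\overline E$ as a countable union of compact intervals $I_\nu$ with disjoint interiors and $|I_\nu|\le\operatorname{dist}(I_\nu,E)$. Let $t_\nu>0$ be the left endpoint of $I_\nu$, and let $g_\nu,y_\nu$ be given by Lemma 2.1 with $t_0=t_\nu$. Set

$$f(t,s,v):=\sum_\nu\varepsilon_\nu\,g_\nu\Big(\frac{t-t_\nu}{|I_\nu|},s,v\Big) \qquad \text{--- (2.2)}$$

with $\varepsilon_\nu>0$ so small that the series converges absolutely in $\|\cdot\|_M$. On $I_\nu$ we have $x(t;u)=\varepsilon_\nu y_\nu((t-t_\nu)/|I_\nu|;u)$. Thus, for any continuous functional D of $u|_{[0,t_\nu]}$, there is a continuous G, vanishing unless t is interior to $I_\nu$, such that

$$\int_{I_\nu}G(t,x(t;u))\,dt=|I_\nu|\,D(u),\qquad |G|\le2\|D\|_\infty \qquad \text{--- (2.3)}$$

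Fix $\tau\in E$. By (1.4), there are $c_0>0$ and $0<\delta_0<\tau$ with $|O\cap[\tau-\delta,\tau]|\ge4c_0\delta$ for $\delta\le\delta_0$. Put $\delta_k=2^{-k}\delta_0$. The set $O\cap[\tau-\delta_k/2,\tau-c_0\delta_k]$ has measure at least $c_0\delta_k$. Since $|I_\nu|\le\operatorname{dist}(I_\nu,\tau)$, every $I_\nu$ that meets this set lies in

$$W_k:=[\tau-\delta_k,\ \tau-c_0\delta_k/2].$$

We select finitely many of these intervals, of total length $\lambda_k\ge c_0\delta_k/2$.

Let $J\in\mathcal C_\tau$. Let $J_k(u)$ be the value of J at the stopped control $s\mapsto u(\min(s,\tau-\delta_k))$. Set $D_0=J_0$ and $D_k=J_k-J_{k-1}$ for $k\ge1$. Then $J=\sum D_k$, the functional $D_k$ depends only on $u|_{[0,\tau-\delta_k]}$, and

$$\|D_k\|_\infty\le\operatorname{osc}(J,\delta_{k-1})=o(\delta_k).$$

Apply (2.3) to $D_k/\lambda_k$ on each selected interval and add the results. We obtain a continuous function $F^{(k)}$, vanishing for $t\notin W_k$, such that

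$$\int_0^\tau F^{(k)}(t,x(t;u))\,dt=D_k(u),\qquad \|F^{(k)}\|_\infty\le\frac{4\|D_k\|_\infty}{c_0\delta_k}\to0.$$

The intervals $W_k$ have bounded overlap. Therefore $F=\sum F^{(k)}$ converges uniformly, and F represents J. ///

<u>Remark 2.1.</u> A single point is thin. Hence $\mathcal C_\tau$ is exactly the set of integral costs of horizon $\tau$ of all Volterra systems. ///

## 3. Necessary conditions for universality.

We now show that both hypotheses of Theorem 2.1 are necessary, even when f depends on x, F depends on u, and a terminal cost is allowed. As in Kaufman's proof [Ka] for finite sums, we test a supposed representation against rapidly oscillating functions.

Let Q be a cube in $\mathbb R^{n+1}$, with normalized Lebesgue measure da. We call a continuous map $z:Q\to\mathbb R^n$ <u>regular</u> if it is $C^1$ and of constant rank on an open subset of full measure. We set

$$A(z,\rho):=\sup\Big\{\Big|\int_QG(z(a))\rho(a)\,da\Big|:\ G\in C(\mathbb R^n),\ |G|\le1\Big\}.$$

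Partition Q into its dyadic subcubes of generation k. Let $\rho_k$ take independent, equally likely values $\pm1$ on these subcubes.

<u>Lemma 3.1.</u> If z is regular, then $\mathbb E\,A(z,\rho_k)\to0$ as $k\to\infty$.

<u>Proof:</u> Let $\nu_y$ be the conditional distribution of a given $z(a)=y$. For $\varepsilon>0$, the Borel set $\{a:\nu_{z(a)}(\{a\})\ge\varepsilon\}$ meets each fibre of z in finitely many points. By the rank theorem, near almost every point there are $C^1$ coordinates in which z does not depend on the last coordinate. Fubini's theorem shows that the set is null. Thus almost every $\nu_y$ has no atoms.

We have $A(z,\rho_k)\le\int_Q|\int\rho_k\,d\nu_{z(a)}|\,da$. With $Q'$ running over the subcubes, it follows that

$$\mathbb E\,A(z,\rho_k)^2\le\int_Q\sum_{Q'}\nu_{z(a)}(Q')^2\,da\le\int_Q\max_{Q'}\nu_{z(a)}(Q')\,da.$$

The last integral tends to 0 by dominated convergence. ///

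A control is <u>strict</u> if its Lipschitz constant is less than L and its values lie in the interior of $\mathbf U$. Let $\bar u\in\mathcal U_T$ be strict, let $0<\tau'<\tau$, and let $\varphi_1,\dots,\varphi_{n+1}$ be linearly independent smooth $\mathbb R^m$-valued functions supported in $(0,\tau')$. For $a\in Q=[-\eta,\eta]^{n+1}$ and $0<\delta<\tau-\tau'$ we set

$$u_a:=\bar u+\sum_ia_i\varphi_i,\qquad w_\delta(s):=\eta\operatorname{dist}(s,\mathbb R\setminus[\tau-\delta,\tau])\,\mathbf e,$$

$$z_{0,t}(a):=x(t;u_a),\qquad z_{1,t}(a):=x(t;u_a+w_\delta) \qquad \text{--- (3.1)}$$

Here $\eta>0$ is any number so small that all these controls are strict.

<u>Lemma 3.2.</u> Suppose the system is universal at $\tau$. Then there is $c>0$, independent of $\delta$, with the following property. If $B\subset[\tau-\delta,\tau)$ is a Borel set and $z_{0,t},z_{1,t}$ are regular for all $t\in[\tau-\delta,\tau]\setminus B$, then $|B|\ge c\delta$.

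<u>Proof:</u> The space $\mathcal C_\tau$ is complete under the norm $\|J\|:=\|J\|_\infty+\sup_\delta\operatorname{osc}(J,\delta)/\delta$. The triples $(F,F_0,J)$ satisfying (1.2) form a closed subspace of

$$C([0,\tau]\times X_{rel}\times\mathbf U)\times C(X_{rel})\times\mathcal C_\tau,$$

and this subspace projects onto $\mathcal C_\tau$. By the open mapping theorem, every J has a representation with $|F|,|F_0|\le C\|J\|$.

Let $g\in C(Q)$ with $|g|\le1$. By Tietze's theorem there is $\tilde g\in C(\mathcal U_{\tau'})$ with $|\tilde g|\le1$ and $\tilde g(u_a|_{[0,\tau']})=g(a)$. Define

$$J(u):=\tilde g(u|_{[0,\tau']})\,\big(u^1(\tau-\delta/2)-u^1(\tau-\delta)\big).$$

Then $|J|\le L\delta/2$, and J depends only on $u|_{[0,\tau-\delta/2]}$. Hence $\|J\|\le LT+2L$. So J has a representation with $|F|,|F_0|\le K$, where K is independent of g and $\delta$.

We have $J(u_a+w_\delta)-J(u_a)=\frac12\eta\delta\,g(a)$. In the representation of this difference, the running costs before time $\tau-\delta$ cancel. After that time, the values of the two controls do not depend on a. We multiply by $\rho_k(a)$, integrate over Q, and take the supremum over g. This gives

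$$\tfrac12\eta\delta\le K\sum_{i=0}^1\Big(A(z_{i,\tau},\rho_k)+\int_{\tau-\delta}^\tau A(z_{i,t},\rho_k)\,dt\Big) \qquad \text{--- (3.2)}$$

The integrands are lower semicontinuous in t and bounded by 1. Taking expectations and letting $k\to\infty$, we obtain $\frac12\eta\delta\le2K|B|$ from Lemma 3.1. ///

<u>Theorem 3.1.</u> Suppose that an n-dimensional system has continuous derivatives $f_x$ and $f_u$. Then the set H of horizons at which it is universal is a union of n thin sets.

<u>Proof:</u> By the implicit function theorem, $u\mapsto x(\cdot;u)$ is continuously differentiable in the uniform norm near each admissible control. The linearized equation and Gronwall's inequality give

$$|D_ux(t;u)\varphi|\le C\int_0^t|\varphi(s)|\,ds \qquad \text{--- (3.3)}$$

Let $\operatorname{rk}(t)\in\{0,\dots,n\}$ be the largest rank of $D_ux(t;u)$ over all strict controls u. This function is lower semicontinuous in t.

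Let $\tau\in H$, and choose a strict $\bar u$ at which the rank $\operatorname{rk}(\tau)$ is attained. By (3.3) and density in $L^1$, this rank is attained on smooth perturbations with compact support in $(0,\tau)$. We can therefore choose $\tau'$ and the $\varphi_i$ in (3.1) so that $z_{0,\tau}$ has rank $\operatorname{rk}(\tau)$ at $a=0$.

Fix $\eta$ small. By continuity, for all small $\delta$ and all $t\in[\tau-\delta,\tau]$, both $z_{0,t}$ and $z_{1,t}$ have rank at least $\operatorname{rk}(\tau)$ throughout Q. Their rank is at most $\operatorname{rk}(t)$. Hence they are regular unless $\operatorname{rk}(t)>\operatorname{rk}(\tau)$. Lemma 3.2 gives, for all small $\delta$,

$$\big|\{t\in[\tau-\delta,\tau]:\ \operatorname{rk}(t)>\operatorname{rk}(\tau)\}\big|\ge c\delta \qquad \text{--- (3.4)}$$

In particular $\operatorname{rk}(\tau)\le n-1$. Thus H is the union of the n sets $E_i:=H\cap\{\operatorname{rk}=i\}$, $0\le i\le n-1$. By lower semicontinuity $\overline E_i\subset\{\operatorname{rk}\le i\}$, so (3.4) shows that each $E_i$ is thin. ///

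<u>Remark 3.1.</u> A thin set is nowhere dense, and it is null by Lebesgue's density theorem. So a continuously differentiable system fails to be universal at almost every horizon.

The dimension does matter. Let E be the set of midpoints of the gaps of a Cantor set of positive measure in $(0,T)$, and let $\tau$ be a density point of that Cantor set. Then E and $\{\tau\}$ are thin, but their union is not. Universality on $E\cup\{\tau\}$ is therefore possible with two smooth equations and impossible with one. ///

<u>Theorem 3.2.</u> If $C\{M\}$ is quasianalytic, then no system with kernel in $C\{M\}$ is universal at any horizon.

<u>Proof:</u> Take any family (3.1). By Lemma 3.2 with $B=\varnothing$, it suffices to show that every map $z_{i,t}$ is regular.

We first show that these maps belong to $C\{M\}$, by the usual method of majorants (cf. [BM]). They are smooth by the implicit function theorem. Move a along a line with unit speed. Let $b_k$ be the uniform norm in t of the k-th Taylor coefficient of the pair (state, control). Then $b_1\le C$, and for $k\ge2$ the control component of that coefficient vanishes. Faà di Bruno's formula applied to (1.1), followed by Gronwall's inequality, gives

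$$b_k\le C\sum_{j=2}^kA^jM_j\sum_{\substack{k_1+\dots+k_j=k\\ k_i\ge1}}b_{k_1}\cdots b_{k_j},\qquad k\ge2 \qquad \text{--- (3.5)}$$

with constants A, C independent of the point and the direction.

Logarithmic convexity implies $M_jM_{k_1}\cdots M_{k_j}\le M_1^jM_k$. By induction, $b_k/M_k$ is at most the k-th Taylor coefficient of the solution, vanishing at 0, of

$$W(\lambda)=C\lambda+C\sum_{j\ge2}(AM_1W(\lambda))^j.$$

That solution is analytic near 0. Thus $b_k\le C^kM_k$, and polarization gives $z_{i,t}\in C\{M\}$.

If the maximal rank of $z_{i,t}$ on Q is zero, the map is regular. Otherwise, let $\Delta$ be a minor of its Jacobian, of order equal to the maximal rank, that does not vanish identically. Then $\Delta\in C\{M'\}$ with $M'_k=M_{k+1}/M_1$, and $M'$ also satisfies (1.5).

The gradient of a smooth function vanishes almost everywhere on its zero set. If the zero set of $\Delta$ had positive measure, iteration of this fact would give a point where the whole Taylor series of $\Delta$ vanishes. The Denjoy–Carleman theorem, applied along segments from that point, would then give $\Delta\equiv0$. Hence $\{\Delta\ne0\}$ has full measure, and the rank is constant there. ///

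## 4. Estimation of the regularity of the running cost.

We now take $\tau=T$ and fix $1\le p<\infty$. We consider functionals that satisfy

$$|J(u)-J(v)|\le\|u-v\|_{L^p(0,T)}\qquad\text{for all }u,v\in\mathcal U_T \qquad \text{--- (4.1)}$$

They belong to $\mathcal C_T$, since $\operatorname{osc}(J,\delta)\le C\delta^{1+1/p}$. We denote by $\omega_F$ the modulus of continuity of F in all its variables jointly.

The iteration in Lemma 2.1 gives no useful bound on $\omega_F$. We use a different construction, in which the errors of coding cancel exactly and the kernel depends on the state.

<u>Theorem 4.1.</u> There is a scalar system with a $C^\infty$ kernel, depending on p, such that every J satisfying (4.1) can be written as $J(u)=\int_0^TF(t,x(t;u))\,dt$. Here F is $C^\infty$ on $[0,T)\times\mathbb R$, and on $[0,T]\times\mathbb R$ it satisfies

$$\omega_F(r)\le C\,(\log1/r)^{-1/(p+1)},\qquad 0<r\le\tfrac12 \qquad \text{--- (4.2)}$$

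with C independent of J.

<u>Proof:</u> We set $T_k:=T(1-2^{-k})$ and $N_k:=\lceil2^{k(1+1/p)}\rceil$.

*Step 1: codes and weights.* Fix a level $k\ge1$ and write

$$N=N_k,\quad h=\frac{LT}N,\quad q=2mN,\quad \eta=\frac1{10q},\quad s_j=\frac{jT_k}{N+1}\quad(1\le j\le N).$$

For each shift $l\in\{1,\dots,q\}$ consider the integer array $d_{ij}:=\lfloor u^i(s_j)/h-l/q\rfloor$. As in the classical count of Lipschitz functions [KT], this array is determined by the entries $d_{i1}$, which are $O(N)$, and the differences $d_{i,j+1}-d_{ij}\in\{-1,0,1\}$. We use these as digits of a mixed-radix expansion. This gives a linear form $\Phi$, with integer coefficients bounded by $e^{CN}$, that is injective on all such arrays.

Let $\langle\xi\rangle$ be the distance from $\xi$ to $\mathbb Z$. By rescaling fixed smooth functions we choose:

- a probability density $\chi_j$ supported in $|s-s_j|\le\eta T/N$, hence in $(0,T_k)$;
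- a staircase $\psi$ with $\psi(\xi)=\lfloor\xi\rfloor$ whenever $\langle\xi\rangle\ge\eta$;
- a 1-periodic function b with values in $[0,1]$, equal to 1 for $\langle\xi\rangle\le3\eta$ and to 0 for $\langle\xi\rangle\ge4\eta$.

Define

$$\gamma_l(u):=\Phi\Big(\Big(\int\chi_j(s)\,\psi\Big(\frac{u^i(s)}h-\frac lq\Big)ds\Big)_{i,j}\Big),\qquad b_l(u):=\sum_{i,j}\int\chi_j(s)\,b\Big(\frac{u^i(s)}h-\frac lq\Big)ds.$$

On the support of $\chi_j$ we have $|u^i(s)-u^i(s_j)|/h\le\eta$. If $b_l(u)<1$, then $\langle u^i(s_j)/h-l/q\rangle>2\eta$ for all i, j. In that case $\gamma_l(u)$ is exactly the integer $\Phi(d)$.

For each pair (i, j), at most one shift satisfies $\langle u^i(s_j)/h-l/q\rangle<5\eta$. Hence $b_l(u)=0$ for at least $q/2$ shifts.

Fix a smooth nonincreasing function $\kappa$, equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$, with $|\kappa'|\le2$. Put

$$S_l:=\frac2q\sum_{j=1}^l\kappa(b_j)\quad(0\le l\le q),\qquad \pi_l:=q\,\big(\kappa(S_{l-1})-\kappa(S_l)\big)\quad(1\le l\le q).$$

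Since $S_0=0$ and $S_q\ge1$, we have

$$0\le\pi_l\le4,\qquad \frac1q\sum_l\pi_l=1,\qquad \pi_l>0\ \Rightarrow\ b_l<1 \qquad \text{--- (4.3)}$$

At level $k=0$ we take $q=1$ and $\gamma_1=b_1=0$, so that $\pi_1=1$.

For each l, and each value $\gamma$ taken by $\gamma_l$ on $\{\pi_l>0\}$, choose a control $v_{l,\gamma}$ in that set with code $\gamma$. Suppose $\pi_l(u)>0$. Then u and $v_{l,\gamma_l(u)}$ have the same array. They differ by at most $C/N$ on $[0,T_k]$, and by at most $C/N+C2^{-k}$ afterwards. Their $L^p$ distance is therefore at most $C/N$; at level 0 this bound is trivial. Consequently

$$J_k(u):=\frac1q\sum_{l:\,\pi_l(u)>0}\pi_l(u)\,J(v_{l,\gamma_l(u)})$$

satisfies $|J_k-J|\le C/N_k$, and $J_0$ is constant.

*Step 2: exact cancellation.* Fix $k\ge1$, and mark the objects of level $k-1$ by primes. Choose an integer R with $2\sup_{l,u}|\gamma_l(u)|<R\le e^{CN}$, and set

$$\gamma_{ll'}:=10(\gamma_l+R\gamma'_{l'}).$$

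Where $\pi_l\pi'_{l'}>0$, this number belongs to $10\mathbb Z$ and determines both codes. Hence there is a function $g_{ll'}$ on $10\mathbb Z$, bounded by $C/N$, such that

$$g_{ll'}(\gamma_{ll'}(u))=J(v_{l,\gamma_l(u)})-J(v'_{l',\gamma'_{l'}(u)})\quad\text{whenever }\pi_l(u)\pi'_{l'}(u)>0.$$

Fix a smooth P supported in $(-1,9)$ with $P(y)=y^2/2$ on $[0,8]$. Set $G_{ll'}(y):=\sum_{\gamma\in10\mathbb Z}g_{ll'}(\gamma)P(y-\gamma)$. Then

$$J_k-J_{k-1}=\frac1{qq'}\sum_{l,l'}\ \sum_{e,e'\in\{0,1\}}(-1)^{e+e'}\,G_{ll'}\big(\gamma_{ll'}+e\pi_l+e'\pi'_{l'}\big) \qquad \text{--- (4.4)}$$

Indeed, if either weight vanishes, the inner sum is zero whatever the value of $\gamma_{ll'}$. If both are positive, it equals $g_{ll'}(\gamma_{ll'})\pi_l\pi'_{l'}$. Now (4.4) follows from (4.3).

*Step 3: realization by a scalar equation.* We list the quantities needed in (4.4) in three consecutive layers:

1. the $b_l$ and $b'_{l'}$;
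2. the $S_l$ and $S'_{l'}$;
3. the $4qq'$ arguments of the functions $G_{ll'}$.

The list $(y_\alpha)$ has at most $10qq'$ members. Each has the form

$$y_\alpha(u)=\int_0^{T_k}A_\alpha(s,u(s))\,ds+\sum_\beta B_{\alpha\beta}\,\kappa(y_\beta(u)),$$

where $\beta$ runs over the preceding layer, $|B_{\alpha\beta}|\le CN$, and $A_\alpha$ vanishes for $s\notin(0,T_k)$. None of these data depends on J.

Divide $[T_k,T_{k+1}]$ into equal slots, one for each $\alpha$, in the order of the list. By rescaling two fixed functions, choose a smooth probability density $\rho_\alpha$ and a smooth cutoff $\zeta_\alpha$, both supported in the interior of slot $\alpha$, with $\zeta_\alpha=1$ on the support of $\rho_\alpha$.

Let $\varepsilon_\alpha$ equal $\exp(-N^{1/4})$, $\exp(-N^{1/2})$ and $\exp(-C_1N)$ in layers 1, 2 and 3, respectively, where $C_1$ is a large constant. Define

$$f_k(t,s,x,v):=\sum_\alpha\varepsilon_\alpha\zeta_\alpha(t)\Big[A_\alpha(s,v)+\sum_\beta B_{\alpha\beta}\,\rho_\beta(s)\,\kappa(x/\varepsilon_\beta)\Big] \qquad \text{--- (4.5)}$$

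All rescalings involve powers of N, and a large $C_1$ absorbs R and the coefficients of $\Phi$ and $\Phi'$. Thus, for bounded v, the derivatives of $f_k$ of order j are bounded by a constant independent of k times

$$N^{C(j+1)}\Big(e^{-N^{1/4}}+e^{-N^{1/2}+jN^{1/4}}+e^{-N+jN^{1/2}}\Big).$$

These bounds are summable over k. Hence $f:=\sum_{k\ge1}f_k$ is $C^\infty$, and for bounded v it is bounded and Lipschitz in x.

Take $x_0=0$. Each $\rho_\beta$ in (4.5) is supported before slot $\alpha$. Induction over the slots therefore gives $x(t;u)=\varepsilon_\alpha\zeta_\alpha(t)y_\alpha(u)$ on slot $\alpha$.

*Step 4: the running cost.* With $\alpha=(l,l',e,e')$ running over layer 3, set

$$F^{(k)}(t,x):=\frac1{qq'}\sum_\alpha(-1)^{e+e'}\rho_\alpha(t)\,G_{ll'}(x/\varepsilon_\alpha),\qquad F:=\frac{J_0}T+\sum_{k\ge1}F^{(k)}.$$

By (4.4), the integral of $F^{(k)}$ along the trajectory is $J_k(u)-J_{k-1}(u)$. The densities $\rho_\alpha$ have disjoint supports and are bounded by $C2^kqq'$. Hence

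$$|F^{(k)}|\le\frac{C2^k}{N_k}\le CN_k^{-1/(p+1)},\qquad |\nabla F^{(k)}|\le e^{C_2N_k} \qquad \text{--- (4.6)}$$

The terms $F^{(k)}$ live on disjoint time intervals that accumulate only at T. So F is continuous, is smooth for $t<T$, and represents J.

Consider two points at distance at most r. At most two terms $F^{(k)}$ contribute to the difference of the values of F. If $C_2N_k\le\frac12\log(1/r)$, the contribution is at most $\sqrt r$, by the gradient bound in (4.6). Otherwise it is at most $C(\log1/r)^{-1/(p+1)}$, by the first bound. This proves (4.2). ///

No system does better, whatever its dimension and whatever terminal cost is used.

<u>Theorem 4.2.</u> For every system there are a functional J satisfying (4.1) and a constant $c>0$ with the following property. In any representation (1.2) of J with $\tau=T$, the modulus of F on $\Omega:=[0,T]\times X_{rel}\times\mathbf U$ satisfies

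$$\omega_F(r)\ge c\,(\log1/r)^{-1/(p+1)}\qquad\text{for all sufficiently small }r>0 \qquad \text{--- (4.7)}$$

<u>Proof:</u> Choose $0<L_0\le L$ such that $u_*+\xi\mathbf e\in\mathbf U$ for $|\xi|\le L_0T$. For an interval I let $\Lambda_I(s):=L_0\operatorname{dist}(s,\mathbb R\setminus I)$. The $L^p$ norm of $\Lambda_I$ is a constant times $|I|^{1+1/p}$.

For $k\ge1$ put $\delta_k=T2^{-k}$, $h_k=2^{-k(1+1/p)}$ and $N_k=\lceil1/h_k\rceil$. Divide $[T/4,T/2]$ into $N_k$ equal intervals $I_j$, and $[T-\delta_k,T]$ into $n+1$ equal intervals $I'_i$.

Let $\Sigma_k$ be a maximal subset of $\{-1,1\}^{N_k}$ whose members differ pairwise in at least $N_k/4$ places. By Hoeffding's inequality, $|\Sigma_k|\ge e^{N_k/8}$. For $\sigma\in\Sigma_k$ and a in the unit sphere of $\mathbb R^{n+1}$, the control

$$u_{k,\sigma,a}:=u_*+\Big(h_k\Lambda_{[0,T/4]}+\sum_j\sigma_j\Lambda_{I_j}+\sum_ia_i\Lambda_{I'_i}\Big)\mathbf e \qquad \text{--- (4.8)}$$

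is admissible. By the Borsuk–Ulam theorem, for each $(k,\sigma)$ there are antipodal values of a that give the same terminal state $x(T)$. Call the corresponding controls $u^\pm_{k,\sigma}$.

Any two distinct controls of this family, of levels $k\le k'$, are at $L^p$ distance at least $c_1h_k$, for a fixed $c_1>0$. This follows from the first term in the parentheses of (4.8) if $k<k'$, from the second if the levels agree and the $\sigma$'s differ, and from the third otherwise.

The controls $u^\pm_{k,\sigma}$ agree up to time $T-\delta_k$ and have the same terminal cost. Thus every functional (1.2) satisfies

$$J(u^+_{k,\sigma})-J(u^-_{k,\sigma})=\int_\Omega F\,d\mu_{k,\sigma} \qquad \text{--- (4.9)}$$

Here $\mu_{k,\sigma}$ is the difference of the images of Lebesgue measure on $[T-\delta_k,T]$ under the two maps $t\mapsto(t,x(t),u(t))$. Its total variation is at most $2\delta_k$.

Let $r_k:=\exp(-N_k/(9(n+m+1)))$. Partition $\Omega$ into at most $Ce^{N_k/9}$ Borel cells of diameter at most $r_k$. For large k there are fewer cells than elements of $\Sigma_k$. By linear dependence, there are numbers $\lambda_{k,\sigma}$ with $\sum_\sigma|\lambda_{k,\sigma}|=1$ such that $\mu_k:=\sum_\sigma\lambda_{k,\sigma}\mu_{k,\sigma}$ gives mass zero to every cell.

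For all such k, prescribe

$$J(u^\pm_{k,\sigma}):=\pm\tfrac12c_1h_k\operatorname{sgn}\lambda_{k,\sigma}.$$

By the separation estimate, these values satisfy (4.1). McShane's extension theorem extends J to $\mathcal U_T$ with the same Lipschitz constant. For any representation of this J, (4.9) gives

$$c_1h_k=\int_\Omega F\,d\mu_k\le2\delta_k\,\omega_F(r_k).$$

Therefore $\omega_F(r_k)\ge c2^{-k/p}$. For $r_{k+1}\le r\le r_k$ we have $\omega_F(r)\ge c2^{-(k+1)/p}$ and $\log(1/r)\ge c2^{k(p+1)/p}$. Together these give (4.7). ///

## 5. Remarks on dynamic programming for Volterra control.

Up to a rescaling of time, the continuous-time Hamilton–Jacobi function of [B] is

$$V(t,\beta)=\min\{J(u):\ u\in\mathcal U_T,\ u|_{[0,t]}=\beta\}.$$

By Theorem 2.1, a function of control histories arises in this way from an integral cost if and only if $V(T,\cdot)\in\mathcal C_T$ and $V(t,\beta)$ is the minimum of $V(T,\cdot)$ over the continuations of $\beta$. All such functions arise from one scalar equation with a smooth kernel.

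The set of optimal controls is equally unrestricted. Apply Theorem 4.1, with $p=1$, to the $L^1$ distance from a nonempty closed subset of $\mathcal U_T$. It follows that every such subset is the set of optimal controls for one fixed scalar system and some running cost that is smooth for $t<T$.

Memory is essential for these conclusions. The functional

$$J(u)=\int_0^{T/2}\big(u^1(s)-u_*^1\big)\big(u^1(s+T/2)-u_*^1\big)\,ds$$

belongs to $\mathcal C_T$, but it is not a cost (1.2) for an ordinary differential system of any dimension. Indeed, the Borsuk–Ulam theorem gives a nonzero w, vanishing at 0 and $T/2$, such that the admissible histories $u_*\pm w\mathbf e$ lead to the same state at time $T/2$. For a differential system, the difference of their costs cannot depend on their common continuation. Here it is 0 for the constant continuation, and $2\int w^2$ for the continuation $u_*+w(\cdot-T/2)\mathbf e$.

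Finally, the error estimates of [B] assume a Lipschitz running cost, so they do not apply in general to the problems constructed here. Theorem 4.2 shows that this cannot be avoided: no fixed system represents all functionals satisfying (4.1) with Lipschitz, or even Hölder, running costs.
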